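# PARALLEL FACTOR ANALYSIS WITH ONE LONG MODE: ELEMENTARY UNIQUENESS PROOFS AND AN ASYMPTOTICALLY SHARP BOUND FOR SIMULTANEOUS DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider sums of $R$ rank-1 terms of size $I\times J\times K$ whose third factor matrix has full column rank. We give short proofs of De Lathauwer's generic uniqueness bound $R(R-1)\leqslant I(I-1)J(J-1)/2$ and of his reduction, under a linear independence condition, to simultaneous diagonalization. We also show that this condition holds generically for $R\leqslant(1-10\min(I,J)^{-2/3})\,IJ/\sqrt2$. The constant $1/\sqrt2$ is optimal. We do not prove that the condition holds generically on the whole range of his bound.

## 1. INTRODUCTION

Parallel Factor Analysis (PARAFAC) writes a real or complex $(I\times J\times K)$ tensor as a shortest possible sum

$$\mathcal A=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1}$$

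The decomposition is *essentially unique* if its terms are determined up to their order. Throughout, $I,J,R\geqslant2$, $\mathbf T_r=a_rb_r^T$ and $\mathbf C=[c_1\dots c_R]$. A property is *generic* if it holds outside a Lebesgue null set, and hence with probability one under any joint density.

De Lathauwer [1, 2] studied the case $R\leqslant K$ by means of the symmetric bilinear map

$$\Phi(\mathbf X,\mathbf Y)_{ijkl}=x_{ik}y_{jl}+y_{ik}x_{jl}-x_{il}y_{jk}-y_{il}x_{jk}$$

and the tensors $\mathcal V_{tu}=\Phi(\mathbf T_t,\mathbf T_u)$. With $a\wedge a'=aa'^T-a'a^T$, multiplying out gives

$$\Phi(ab^T,a'b'^T)=(a\wedge a')\circ(b\wedge b'). \tag{2}$$

The main result of [1] involves the inequality

$$R(R-1)\leqslant I(I-1)J(J-1)/2 \tag{3}$$

and has three parts.

- **(A)** If $R\leqslant K$ and (3) holds, then (1) is generically essentially unique.
- **(B)** If $\mathbf C$ has full column rank and $\{\mathcal V_{tu}\}_{t<u}$ is linearly independent, then (1) is essentially unique and can be found by a simultaneous matrix diagonalization.
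- **(C)** If (3) holds, then $\{\mathcal V_{tu}\}_{t<u}$ is generically linearly independent.

In [1], (A) is deduced from (B) and (C), and the proof of (C) is deferred to [2]. Johnston, Lovitz and Vijayaraghavan found a counterexample to a lemma on which that proof rests [3, Appendix A]. They established generic independence for $R\leqslant(I-1)(J-1)/4$. Dastidar, Weicht and Wein [4] reached $R\leqslant(I-2)(J-1)/2$ by a determinant analysis of about a dozen pages, and conjectured that the true threshold is asymptotic to $IJ/\sqrt2$. Both papers also allow generators that are not rank-1, which we do not consider. We recall that another argument for (C) was proposed in [5], but we have not checked it.

Section 2 proves (A) in full without using (C), and Section 3 proves (B) in full. **For (C) we fall short of the exact inequality (3).** Section 4 obtains it up to a factor that tends to one as $\min(I,J)\to\infty$. For rank-1 generators, this gives a much shorter proof of the bound in [4] and raises its constant from $1/2$ to the conjectured $1/\sqrt2$. Section 5 compares the bounds. None of the proofs relies on a result from the references.

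## 2. GENERIC UNIQUENESS

In this section we work directly with the span of the matrix slices of $\mathcal A$. The following criterion is due to Jiang and Sidiropoulos [6]; see also [7].

**Lemma 1** *Let $\mathbf C$ have full column rank and let all $\mathbf T_r$ be nonzero. Suppose that $\sum_r z_r\mathbf T_r$ has rank at least 2 whenever at least two of the $z_r$ are nonzero. Then $\mathcal A$ has rank $R$ and (1) is essentially unique.*

*Proof.* By hypothesis the $\mathbf T_r$ are independent, and their multiples are the only rank-1 matrices in their span $S$. Since $\mathbf C$ has full column rank, the $(I\times J)$ slices of $\mathcal A$ span $S$.

Take any decomposition with at most $R$ terms. Its rank-1 matrices span a space containing $S$, so there are exactly $R$ of them and they form a basis of $S$. They are therefore the $\mathbf T_r$, up to order and scaling. The third factors are then determined, as the coordinates of the slices in this basis. ∎

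The range in the next theorem is known from algebraic geometry, through the trisecant lemma (see [3]) or dimension theory [8]. Counting parameters is a standard idea. Here it can be done by solving a single matrix equation.

**Theorem 1** *If $R\leqslant K$ and $R\leqslant\max\{I,J,(I-1)(J-1)\}$, then generically $\mathcal A$ has rank $R$ and (1) is essentially unique. In particular, (A) holds.*

*Proof.* By symmetry let $I\geqslant J$. Generically, $\mathbf C$ has full column rank, any $I$ or fewer of the $a_r$ are independent, and any two of the $b_r$ are independent. Suppose that for such factors the criterion of Lemma 1 fails. After renumbering,

$$\sum_{r=1}^s z_ra_rb_r^T=ab^T,\qquad s\geqslant2,\quad z_1\cdots z_s\neq0. \tag{4}$$

If $s\leqslant I$, the left-hand side has the rank of $[b_1\dots b_s]$, which is at least 2. Hence $I<s\leqslant R\leqslant(I-1)(J-1)$.

Normalize so that $z_1=1$ and one entry of $a$ is 1, allowing $b=0$. Solving (4) gives

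$$[b_1\dots b_I]^T=[z_1a_1\dots z_Ia_I]^{-1}\Big(ab^T-\sum_{r=I+1}^s z_ra_rb_r^T\Big).$$

Thus $IJ$ of the factor entries are rational functions of the other factor entries and of the free entries of $z$, $a$ and $b$. The number of these free entries is

$$(s-1)+(I-1)+J\leqslant IJ-1.$$

So the exceptional factors lie in the image of a smooth map from an open set of lower dimension, which is a null set. There are finitely many renumberings and normalizations, and the first claim follows.

Now assume (3). If $J=2$, it reads $R\leqslant I$. If $J\geqslant3$, put $N=(I-1)(J-1)$. Then $2(N+1)-IJ=(I-2)(J-2)>0$. Hence $R(R-1)\leqslant NIJ/2<N(N+1)$, and $R\leqslant N$. ∎

## 3. SIMULTANEOUS DIAGONALIZATION

In this section the factors are given rather than generic. The argument condenses those of [1, 6, 7], and we claim no new idea for it. Independence of the $\mathbf T_r$ is assumed in [1], but it is automatic, as noted in [7].

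**Theorem 2** *Let $\mathbf C$ have full column rank and let $\{\mathcal V_{tu}\}_{t<u}$ be independent. Then $\mathcal A$ has rank $R$, (1) is essentially unique, and the $\mathbf T_r$ form a basis of the span of the slices.*

*Let $\mathbf E_1,\dots,\mathbf E_R$ be any basis of that span, and define $\mathbf W$ by $\mathbf T_t=\sum_r w_{rt}\mathbf E_r$. The symmetric solutions $\mathbf M$ of*

$$\sum_{r,s}m_{rs}\,\Phi(\mathbf E_r,\mathbf E_s)=0 \tag{5}$$

*are exactly the matrices $\mathbf W\mathbf\Lambda\mathbf W^T$ with $\mathbf\Lambda$ diagonal. Simultaneous diagonalization by congruence of any basis of these solutions determines $\mathbf W$ up to the order and scaling of its columns.*

*Proof.* By (2), $\Phi(\mathbf T,\mathbf T)=0$ whenever $\mathbf T$ has rank at most 1. So for symmetric $\mathbf N$,

$$\sum_{t,u}n_{tu}\,\Phi(\mathbf T_t,\mathbf T_u)=2\sum_{t<u}n_{tu}\mathcal V_{tu}, \tag{6}$$

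and this vanishes exactly when $\mathbf N$ is diagonal.

If $\sum_r z_r\mathbf T_r$ has rank at most 1, then (6) vanishes for $\mathbf N=zz^T$, so at most one $z_r$ is nonzero. No $\mathbf T_r$ is zero, because no $\mathcal V_{tu}$ with $t<u$ is. Lemma 1 and its proof now give the first three claims.

Substituting $\mathbf M=\mathbf W\mathbf N\mathbf W^T$ turns the left-hand side of (5) into (6), which identifies the solutions.

Finally, let $\tilde{\mathbf W}\mathbf\Lambda_r\tilde{\mathbf W}^T$, $1\leqslant r\leqslant R$, be a basis of solutions, with $\tilde{\mathbf W}$ nonsingular and each $\mathbf\Lambda_r$ diagonal. The $\mathbf\Lambda_r$ span all diagonal matrices, so $\tilde w\tilde w^T$ is a solution for every column $\tilde w$ of $\tilde{\mathbf W}$. A solution of rank 1 has only one nonzero entry in $\mathbf\Lambda$. Hence $\tilde w$ is a multiple of a column of $\mathbf W$. ∎

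From $\mathbf W$ one obtains the $\mathbf T_r$, and then $\mathbf C$ by expanding the slices. This proves (B).

## 4. GENERIC INDEPENDENCE

In this section we ask when Theorem 2 applies to generic factors. By (2), the $\mathcal V_{tu}$ lie in a space of dimension $\binom I2\binom J2$. Independence therefore requires (3), and in particular $R<IJ/\sqrt2+1$.

We use one principle repeatedly. If vectors depend polynomially on parameters and are independent for one choice of them, then they are generically independent, because some minor is a nonzero polynomial. Finitely many such conditions thus hold simultaneously for generic parameters, *even if each was checked on a different example*.

Fix positive integers $p,d$ with

$$d\leqslant p\leqslant\sqrt2\,d. \tag{7}$$

The key step concerns four lists of rank-1 matrices placed at the corners of a rectangle. It is a rank-1 counterpart, in explicit dimensions, of the four-cycle case of the theorem of He, Li, Sun and Zhang on the quantum local lemma [9]. That work suggested splitting one space and using a separate example for each part.

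**Lemma 2** *Let $X_1,X_2$ have dimension $2d$ and let $Y_1,Y_2$ have dimension $d$. For $i,k\in\{1,2\}$, let $L_{ik}$ be a list of $pd$ generic products $x\otimes y\in X_i\otimes Y_k$. Under (7), the $2p^2d^2$ tensors*

$$P\otimes Q,\qquad (P,Q)\in(L_{11}\times L_{22})\cup(L_{12}\times L_{21}),$$

*are independent in $X_1\otimes X_2\otimes Y_1\otimes Y_2$, their factors being put in this order.*

*Proof.* One example suffices. Put $q=p-d$, so that $0\leqslant q<d$. Write $e_\alpha$ for basis vectors of the $X_i$ and $f_\beta$ for those of the $Y_k$. Take

$$L_{11}=\{e_\alpha\otimes f_\beta:\ \alpha\leqslant d\text{ or }\beta\leqslant q\},\qquad L_{12}=\{e_\alpha\otimes f_\beta:\ \alpha>d\text{ or }\beta\leqslant q\}.$$

Each list has $d^2+dq=pd$ members. Every tensor $P\otimes Q$ now has a basis vector $e_\alpha$ as its $X_1$ factor, so we may treat each $\alpha$ separately.

For every $\alpha\leqslant d$ we need the independence of one and the same family in $X_2\otimes Y_1\otimes Y_2$. It consists of

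1. the products of a member of $L_{22}$ with any $f_\beta\in Y_1$;
2. the products of a member of $L_{21}$ with an $f_\gamma\in Y_2$, $\gamma\leqslant q$.

Here is an example. Let $L_{21}$ consist of the $pd$ products $e_\delta\otimes f_\beta$ with $\delta\leqslant p$. Let $L_{22}$ consist of $pd$ distinct products $e_\delta\otimes f_\gamma$ outside the rectangle $\delta\leqslant p$, $\gamma\leqslant q$. There are enough of these, since

$$2d^2-pq=pd+(2d^2-p^2)\geqslant pd.$$

The family then consists of distinct basis tensors. Hence it is independent for generic $L_{21},L_{22}$.

For $\alpha>d$ the same argument applies with $Y_1$ and $Y_2$ interchanged. Generic $L_{21},L_{22}$ satisfy both conditions. ∎

We now distribute the terms of (1) over a grid, keeping a few shared coordinates for pairs in the same row or column. This arrangement follows [4], where each cell holds one term. Lemma 2 lets us use larger cells and fill them more densely.

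**Theorem 3** *Let $p,d$ satisfy (7), with $I\geqslant p$ and $J\geqslant d$. Then $\{\mathcal V_{tu}\}_{t<u}$ is generically independent if*

$$R\leqslant pd\left\lfloor\frac{I-p}{2d}\right\rfloor\left\lfloor\frac{J-d}{d}\right\rfloor. \tag{8}$$

*Proof.* Call the two integer parts $g$ and $h$. We may discard terms and pad vectors with zeros, so it suffices to give one example with $R=pdgh$, $I=p+2dg$ and $J=d+dh$.

Split the two coordinate spaces as

$$X_0\oplus X_1\oplus\dots\oplus X_g,\qquad Y_0\oplus Y_1\oplus\dots\oplus Y_h.$$

Here $X_0$ has dimension $p$, the other $X_i$ have dimension $2d$, and all $Y_k$ have dimension $d$. Cut $\{1,\dots,R\}$ into consecutive intervals $G_{ik}$ of length $pd$, for $1\leqslant i\leqslant g$ and $1\leqslant k\leqslant h$, in lexicographic order. For $t\in G_{ik}$, say that $t$ lies in row $i$ and column $k$, and put

$$a_t=x_t+\varepsilon^t x_t',\qquad b_t=y_t+\varepsilon^t y_t',$$

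with generic $x_t\in X_i$, $y_t\in Y_k$, $x_t'\in X_0$ and $y_t'\in Y_0$.

Let $\pi$ set the diagonal blocks of a matrix to zero, and let $t<u$. If $t$ and $u$ lie in different rows, then $\pi(a_t\wedge a_u)=x_t\wedge x_u+O(\varepsilon)$. If they lie in the same row, then

$$\pi(a_t\wedge a_u)=\varepsilon^t\,x_t'\wedge x_u+\varepsilon^u\,x_t\wedge x_u'=\varepsilon^t\big(x_t'\wedge x_u+O(\varepsilon)\big).$$

The same holds for $b_t\wedge b_u$, with columns in place of rows. By (2), after division by a power of $\varepsilon$, the tensor $(\pi\otimes\pi)\mathcal V_{tu}$ tends as $\varepsilon\to0$ to

$$(\tilde x\wedge x_u)\circ(\tilde y\wedge y_u). \tag{9}$$

Here $\tilde x=x_t'$ if the rows agree and $\tilde x=x_t$ otherwise. Likewise $\tilde y=y_t'$ if the columns agree and $\tilde y=y_t$ otherwise. If the limits (9) are independent, then so are the $\mathcal V_{tu}$ for small $\varepsilon\neq0$.

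Each limit lies in one of the subspaces

$$(X_i\wedge X_j)\otimes(Y_k\wedge Y_l)\cong(X_i\otimes Y_k)\otimes(X_j\otimes Y_l),\qquad 0\leqslant i<j,\quad 0\leqslant k<l.$$

The sum of these subspaces is direct, so we check them one at a time.

If $i,k\geqslant1$, the pairs $(t,u)$ that occur are those in $G_{ik}\times G_{jl}$ and $G_{il}\times G_{jk}$. Up to sign, their limits are the tensors of Lemma 2.

Otherwise the limits are $P_t\otimes Q_u$ for distinct pairs $(t,u)$, where $u\in G_{jl}$, $Q_u=x_u\otimes y_u$, and $P_t$ is as follows.

| Subspace | $t$ lies in | $P_t$ |
|---|---|---|
| $i=0$, $k\geqslant1$ | $G_{jk}$ | $x_t'\otimes y_t$ |
| $i\geqslant1$, $k=0$ | $G_{il}$ | $x_t\otimes y_t'$ |
| $i=k=0$ | $G_{jl}$ | $x_t'\otimes y_t'$ |

In each case the $P_t$ are $pd$ generic products in a space of dimension at least $pd$. They are independent, as the example of distinct basis tensors shows. The same is true of the $Q_u$. Hence the $P_t\otimes Q_u$ are independent. ∎

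The choice $p=d=1$ gives $R\leqslant\lfloor(I-1)/2\rfloor(J-1)$, which contains the bound of [4]. Better approximations $p/d$ of $\sqrt2$ give the optimal constant.

**Corollary 1** *Let $\mu=\min(I,J)$. Then $\{\mathcal V_{tu}\}_{t<u}$ is generically independent if*

$$R\leqslant\big(1-10\mu^{-2/3}\big)\frac{IJ}{\sqrt2}.$$

*Proof.* We may assume $\mu^{2/3}>10$. Start from $(p,d)=(1,1)$ and iterate $(p,d)\mapsto(3p+4d,\,2p+3d)$. This preserves $p^2=2d^2-1$, and hence (7). Each step increases $d$ by a factor less than 6. So for some pair, $\theta=d\mu^{-1/3}$ lies in $[1/4,3/2]$. Then $4d<\mu$, and the right-hand side of (8) is at least

$$\frac p{2d}(I-4d)(J-2d)\geqslant\frac{IJ}{\sqrt2}\Big(1-\frac1{2d^2}-\frac{6d}{\mu}\Big).$$

The subtracted terms sum to $\big(1/(2\theta^2)+6\theta\big)\mu^{-2/3}$. The coefficient is convex in $\theta$ and is less than 10 at both ends of the interval. ∎

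## 5. NUMERICAL COMPARISON

The table evaluates the bounds for generic independence when $I=J$. The last column is the largest $R$ allowed by (3), beyond which independence is impossible.

| $I=J$ | [3] | [4] | Theorem 3 | $(p,d)$ | Limit (3) |
|---|---|---|---|---|---|
| 10 | 20 | 36 | 36 | (1,1) | 64 |
| 100 | 2450 | 4851 | 6144 | (4,3) | 7000 |
| 1000 | 249500 | 498501 | 689535 | (7,5) | 706400 |

## 6. CONCLUSION

For $R\leqslant K$, generic uniqueness on the whole range (3) follows from one matrix equation and a parameter count. When $\mathbf C$ has full column rank and the $\mathcal V_{tu}$ are independent, the reduction to simultaneous diagonalization follows from identity (6). A grid construction shows that this independence is generic up to $(1-o(1))IJ/\sqrt2$ as $\min(I,J)\to\infty$, which is optimal to leading order. For ranks between (8) and (3), we have proved generic uniqueness but not that the reduction generically applies.
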